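\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{corollary*}{Corollary}

\newcommand*{\transp}{\mathsf{T}}
\newcommand*{\F}{\mathbb{F}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\C}{\mathbb{C}}
\newcommand*{\E}{\mathbb{E}}
\newcommand*{\D}{\mathcal{D}}
\newcommand*{\one}{\mathbf{1}}
\newcommand*{\las}{\mathrm{las}}
\newcommand*{\psd}{\succeq 0}
\newcommand*{\spn}[1]{\langle #1\rangle}

\title{The limits of semidefinite programming bounds\\ for caps and progression-free sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a finite set with a family of forbidden subsets, let $\las_t$ be the upper bound that level $t$ of the Lasserre hierarchy gives for the size of a set containing no forbidden subset. For block codes, Gijswijt's block diagonalization reduces each fixed level to a program of polynomial size. We show that these programs cannot prove the cap set theorem: for caps in $\F_3^n$ we have $\las_t\geq 3^n/(11\cdot 108^t)$ for all $n$ and $t$. So no fixed level shows that caps have vanishing density, and an exponential saving requires a level at least linear in $n$. Likewise, no fixed level proves Roth's theorem, in the integers or in any abelian group without elements of order two. Finally, we determine all families of affine configurations over a finite field for which some fixed level does give vanishing density. They are exactly those for which repeated use of the Cauchy--Schwarz inequality already does so.
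\end{abstract}

\section{Introduction}
A \emph{cap} is a subset of $\F_q^n$, $q\geq 3$, with no three points on a line. For $q=3$ it is a ternary block code in which no three distinct words sum to zero. Meshulam \cite{Meshulam} adapted Roth's argument \cite{Roth} to show that such a code has $O(3^n/n)$ words. Ellenberg and Gijswijt \cite{EG}, building on Croot, Lev and Pach \cite{CLP}, proved the bound $O(2.756^n)$ by a rank argument over $\F_3$.

This paper is about what semidefinite programming can prove for problems of this kind. Let $X$ be a finite set with a family of nonempty \emph{forbidden} subsets, and call $F\subseteq X$ \emph{free} if it contains none of them. A real function $y$ on the subsets of $X$ of size at most $2t$ is \emph{feasible at level $t$} if $y(\emptyset)=1$, $y(F)=0$ whenever $F$ is not free, and the moment matrix
\begin{equation}
M_t(y):=\bigl(y(S\cup T)\bigr)_{|S|,|T|\leq t}
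\end{equation}
is positive semidefinite. The maximum of $\sum_{a\in X}y(\{a\})$ over these functions is denoted by $\las_t$. It is an upper bound on the size of a free set, and it is exact for large $t$ \cite{Lasserre,Laurent03}.

For error-correcting codes, programs of this type are very successful already at low levels \cite{Schrijver,Laurent07,GMS}. They are made tractable by symmetry. Suppose that $X$ consists of the words of length $n$ over $q$ symbols, and that the forbidden family is invariant under permuting the positions. When its rows are indexed by $t$-tuples of words, the moment matrix can be taken in the algebra $\mathrm{Sym}^n(\mathcal{B})$ with $\mathcal{B}=\C^{q^t\times q^t}$. Gijswijt \cite{Gblock} gave a block diagonalization of this algebra that can be computed in polynomial time. Hence every fixed level is available, for caps just as for codes with a given minimum distance.

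Gijswijt had tried semidefinite programming on caps in his thesis \cite[Section 7.1]{Gthesis}, using triples of words. The resulting bound was no better than the one obtained from the lines through a single point. This leaves the question whether higher levels do better. A fixed level with an exponential saving would give a proof of the cap set theorem over the reals, and a candidate method for other configurations (see \cite{Gaffine} for what the rank argument gives there).

We answer this question in the negative. For caps in $\F_3^n$ we prove that
\begin{equation}\label{introcaps}
\las_t\geq \frac{3^n}{11\cdot 108^t}\qquad\text{for all $n,t\geq 1$,}
\end{equation}
with a similar bound for every $q\geq 3$ (Theorem \ref{caps}). Thus no fixed level gives even $o(3^n)$, and no level $t=o(n)$ gives $(3-\varepsilon)^n$. For $t\leq n/60$, the bound $\las_t$ exceeds the true maximum by an exponential factor. For three-term arithmetic progressions in a finite subset $X$ of any abelian group without elements of order two, we prove
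\begin{equation}
\las_t\geq (10t)^{-16t}\,|X|
\end{equation}
(Theorem \ref{roth}). So no fixed level proves Roth's theorem.

We then treat an arbitrary family of forbidden affine configurations in $\F_q^n$. The Cauchy--Schwarz inequality turns many copies of a configuration into many copies of its \emph{double}, which consists of two copies glued along a subspace. We show that some fixed level gives $\las_t=o(q^n)$ if and only if a forbidden configuration arises from a point by doubling and taking subsets, and that in this case the saving is exponential (Theorem \ref{dichotomy}).

To our knowledge, no lower bounds of this kind were known for these problems. The closest results concern graph densities, where there are true inequalities without sum of squares proofs \cite{HN,BRST,Potechin}. Our solutions are the indicator function of the free sets times a weight, like those used for cliques in random graphs in \cite{FK,MPW}. The new point is the weight: it is the exponential of the moment sequence of a genuine random set. This replaces the positive semidefiniteness of the moment matrix by an inequality between two simple Gram matrices. Iterated Cauchy--Schwarz arguments for linear configurations have been studied systematically by Manners \cite{Manners}.

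In Section \ref{sec:examples} we work out some examples, including single linear equations, corners and combinatorial lines.

\section{Preliminaries}
\subsection{Notation}
Throughout, $t$ is a positive integer, and $S,T$ are subsets of $X$ of size at most $t$. Unless stated otherwise, matrices are indexed by these subsets. We write $J$ for the all-ones matrix, $K\circ L$ for the entrywise product and $\exp[K]$ for the entrywise exponential. The number $\one[P]$ is $1$ if the statement $P$ holds and $0$ otherwise. For a real vector $v=(v_S)$ and a function $f$ on $X$ we put
\[
P_v(f):=\sum_S v_S\prod_{a\in S}f(a).
\]

We identify $\F_q^n$ with the hyperplane $\{x\in V\mid x_0=1\}$ of $V:=\F_q^{n+1}$, and denote the linear span of a set $S\subseteq V$ by $\spn{S}$. Two distinct points are then linearly independent, and three distinct points are dependent exactly when they are collinear.

\subsection{Moment matrices of random sets}
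For a random subset $A$ of $X$, not necessarily free, define $M_A(S,T):=\Pr[S\cup T\subseteq A]$. Then
\begin{equation}\label{quadform}
v^\transp M_Av=\E\,P_v(\one_A)^2.
\end{equation}
For $\lambda>0$, call a symmetric matrix $K$ \emph{$\lambda$-dominated} if $K\preceq\lambda M_A$ for some random set $A$. By mixing random sets we see that if $K_i$ is $\lambda_i$-dominated for each $i$, then $\sum_iK_i$ is $(\sum_i\lambda_i)$-dominated.

All our feasible solutions come from the following proposition.

\begin{proposition}\label{compensate}
Let $m$ be a nonnegative function on the subsets of $X$ of size at most $2t$, with $m(\emptyset)=1$, that vanishes on sets that are not free. Let $K$ be a $\lambda$-dominated matrix with $M_t(m)\circ\exp[K]\psd$. Then there is a function $y$, feasible at level $t$, such that $y(F)\geq e^{-\lambda}m(F)$ for all $F$ and
\begin{equation}\label{lowerpsd}
M_t(y)\succeq e^{-\lambda}\,M_t(m)\circ\exp[K].
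\end{equation}
\end{proposition}
\begin{proof}
Choose $A$ with $L:=\lambda M_A-K\psd$ and set
\[
y(F):=m(F)\exp\bigl(\lambda\Pr[F\subseteq A]-\lambda\bigr).
\]
Then $M_t(y)=e^{-\lambda}\,(M_t(m)\circ\exp[K])\circ\exp[L]$. By Schur's theorem, entrywise products of positive semidefinite matrices are positive semidefinite. Hence the exponential series gives $\exp[L]\succeq J$, and (\ref{lowerpsd}) follows. The other properties of $y$ are clear from its definition.
\end{proof}

\subsection{Polynomials}
We need two classical inequalities in dual form.

\begin{lemma}\label{nodes}
On the real polynomials of degree at most $t$, consider either the functional $\ell(p)=p(x)$ with $x\geq 1$ and $C=\frac12(4x-2)^t$, or the functional $\ell(p)=p^{(k)}(0)$ with $C=(2t^2)^k$. There are finitely many $s_i\in[0,1]$ and real numbers $\beta_i$ with $\sum_i|\beta_i|\leq C$ such that $\ell(p)=\sum_i\beta_ip(s_i)$ for all $p$.
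\end{lemma}
\begin{proof}
We have $|\ell(p)|\leq C\max_{[0,1]}|p|$. In the first case this follows from Chebyshev's bound on the growth of a polynomial outside an interval, and in the second from $k$ applications of Markov's inequality; see \cite{Rivlin}. The unit ball of the dual norm is the convex hull of the functionals $p\mapsto\pm p(s)$ with $s\in[0,1]$.
\end{proof}

\section{Caps in $\F_q^n$}
In this section $q\geq 3$, $X=\F_q^n$, and the forbidden sets are the collinear triples. Let $Z(S)$ be the union of $S$ and all lines through two points of $S$. We will apply Proposition \ref{compensate} to a small multiple of the matrix
\[
K_0(S,T):=|Z(S)\cap Z(T)|.
\]

\begin{lemma}\label{capmask}
Let $\kappa>0$, $\varepsilon:=1-e^{-\kappa}$ and $m(F):=\varepsilon^{|F|}\one[F\text{ is a cap}]$. Then $M_t(m)\circ\exp[\kappa K_0]\psd$.
\end{lemma}
\begin{proof}
Only the rows and columns indexed by caps are nonzero. Put $Z'(S):=Z(S)\setminus S$. Of any three points in $S\cup T$, two belong to $S$ or two belong to $T$. So the union of two caps $S,T$ is a cap if and only if $Z'(S)\cap T=Z'(T)\cap S=\emptyset$.

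Let $B$ contain each point independently with probability $\varepsilon$, and for a cap $S$ put
\[
\xi_S:=e^{\kappa|Z'(S)|}\,\one[B\cap Z(S)=S].
\]
If $S\cup T$ is not a cap, then $\xi_S\xi_T=0$. If it is a cap, then
\[
\E\,\xi_S\xi_T=\varepsilon^{|S\cup T|}e^{\kappa|Z'(S)\cap Z'(T)|},\qquad K_0(S,T)=|Z'(S)\cap Z'(T)|+|S\cap T|.
\]
Hence our matrix is the entrywise product of $(\E\,\xi_S\xi_T)_{S,T}$ and $(e^{\kappa|S\cap T|})_{S,T}$. Both are positive semidefinite.
\end{proof}

The main step is to dominate $K_0$ with a constant that does not depend on $n$. We use preimages under random linear maps and extrapolate in the size of the range. Polynomial dependence on a parameter of this kind is familiar from Aaronson's lower bound for the collision problem \cite{Aaronson}.

\begin{lemma}\label{capdom}
The matrix $K_0$ is $4\bigl(q(4q-6)^2\bigr)^t$-dominated.
\end{lemma}
\begin{proof}
For $j\in\{0,\ldots,t\}$ and $s\in[0,1]$, define a random set $A_{j,s}$ as follows. Take a uniformly random linear map $\pi:V\to\F_q^j$. Form $R\subseteq\F_q^j$ by choosing, independently and uniformly, one nonzero vector from each one-dimensional subspace. Then keep each point of $X\cap\pi^{-1}(R)$ independently with probability $s$.

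Given $\pi$, the probability that $\pi(S)\subseteq R$ is zero if $\pi(S)$ contains the zero vector or two different proportional vectors. Otherwise it is $(q-1)^{-|\pi(S)|}$. It therefore depends only on $\ker\pi\cap\spn{S}$. For subspaces $U\subseteq L$ of $V$, and with $u:=q^{-j}$, we have
\[
\Pr[\ker\pi\cap L=U]=u^{\dim U}\prod_{i=0}^{\dim L-\dim U-1}(1-q^iu).
\]
This is a polynomial in $u$ of degree $\dim L$, whose value at $u=0$ is $\one[U=0]$. Hence there is a polynomial $g_S$ of degree at most $t$ with
\begin{equation}\label{gS}
\Pr[S\subseteq A_{j,s}]=s^{|S|}g_S(q^{-j}),\qquad g_S(0)=(q-1)^{-|S|}.
\end{equation}

Now let $c\in X$ and condition on $\pi(c)=0$. Then $\pi$ is a uniformly random linear map on $V/\spn{c}$. The same argument gives a polynomial $g_{S,c}$ of degree at most $t$ with
\[
\Pr[S\subseteq A_{j,s}\mid\pi(c)=0]=s^{|S|}g_{S,c}(q^{-j}),
\]
where $g_{S,c}(0)$ is read off from the images of the points of $S$ in $V/\spn{c}$. If $c\in S$, one of these images is zero. If $c$ is a third point on the line through $a,b\in S$, then $a-c=\gamma(b-c)$ with $\gamma\neq 0,1$, so the images of $a$ and $b$ are proportional and different. If $c\notin Z(S)$, the images are nonzero and pairwise independent. Therefore
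\begin{equation}\label{gSc}
g_{S,c}(0)=(q-1)^{-|S|}\,\one[c\notin Z(S)].
\end{equation}

Fix a real vector $v$ and define $h_{j,s}\in\mathbb{R}^X$ by
\[
h_{j,s}(c):=\sum_Sv_S\,s^{|S|}\bigl(g_S(q^{-j})-g_{S,c}(q^{-j})\bigr).
\]
Then $h_{j,s}(c)=\E\,[P_v(\one_{A_{j,s}})\,\eta_c]$, where $\eta_c:=1-q^j\one[\pi(c)=0]$. The vectors $\pi(c)$, $c\in X$, are uniform and pairwise independent. So the $\eta_c$ are pairwise orthogonal, and $\E\,\eta_c^2=q^j-1$. By Bessel's inequality and (\ref{quadform}),
\begin{equation}\label{bessel}
\|h_{j,s}\|^2\leq q^t\,v^\transp M_{A_{j,s}}v.
\end{equation}

It remains to extrapolate to $u=0$ and $s=q-1$. For $g$ of degree at most $t$, Lagrange interpolation gives $g(0)=\sum_{j=0}^t\alpha_jg(q^{-j})$, where
\[
|\alpha_j|=\prod_{k=1}^{j}\frac{1}{1-q^{-k}}\prod_{k=1}^{t-j}\frac1{q^k-1}\leq 2\cdot 2^{j-t}.
\]
Thus $\sum_j|\alpha_j|\leq 4$. Take $s_i$ and $\beta_i$ from Lemma \ref{nodes} for evaluation at $x=q-1$. Then $b:=\sum_{i,j}|\alpha_j\beta_i|\leq 2(4q-6)^t$. By (\ref{gS}) and (\ref{gSc}), the vector $h:=\sum_{i,j}\alpha_j\beta_ih_{j,s_i}$ satisfies
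\[
h(c)=\sum_Sv_S\,\one[c\in Z(S)],
\]
so that $\|h\|^2=v^\transp K_0v$. Let $A$ be the mixture of the $A_{j,s_i}$ with weights $|\alpha_j\beta_i|/b$. It does not depend on $v$. By convexity and (\ref{bessel}),
\[
v^\transp K_0v\leq b\sum_{i,j}|\alpha_j\beta_i|\,\|h_{j,s_i}\|^2\leq b^2q^t\,v^\transp M_Av.\qedhere
\]
\end{proof}

\begin{theorem}\label{caps}
Let $q\geq 3$ and $n,t\geq 1$, and put $\delta:=\frac1{11}\bigl(q(4q-6)^2\bigr)^{-t}$. For caps in $\F_q^n$ there is a function $y$, feasible at level $t$, with $y(\{a\})\geq\delta$ for every point $a$. In particular, $\las_t\geq\delta q^n$.
\end{theorem}
\begin{proof}
Let $\kappa:=\frac14\bigl(q(4q-6)^2\bigr)^{-t}\leq\frac1{432}$. By Lemmas \ref{capmask} and \ref{capdom}, Proposition \ref{compensate} applies with $K=\kappa K_0$ and $\lambda=1$. It gives $y(\{a\})\geq(1-e^{-\kappa})/e\geq 0.998\,\kappa/e\geq\delta$.
\end{proof}

For $q=3$ this is (\ref{introcaps}).

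\begin{remark}
Bounds for codes often use further constraints, such as $y\geq 0$ or positive semidefiniteness of $(y(S\cup T\cup\{a\}))_{S,T}$ and of $(y(S\cup T)-y(S\cup T\cup\{a\}))_{S,T}$. These follow from feasibility at level $2t$, because $\one[F\subseteq A]$ and $\one[a\notin A]$ are equal to their own squares. So Theorem \ref{caps} covers these variants too.
\end{remark}

\begin{remark}
For $q=3$ the density does tend to zero as $t$ grows. If all caps in $\F_3^k$ have at most $t$ points, then the restriction of a feasible $y$ to a $k$-dimensional affine subspace is the moment sequence of a random cap (see \cite{Laurent03}). With \cite{EG} this gives $\las_t/3^n=O(t^{-0.08})$ once $n$ is large compared to $\log t$. We do not know where the truth lies between this bound and (\ref{introcaps}). In particular, we do not exclude that a level polynomial in $n$ gives an exponential saving.
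\end{remark}

\section{Progressions in abelian groups}
The integers have no analogue of a uniformly random linear map with a small range. We use random characters instead. They allow us to dominate any matrix that counts solutions of additive equations.

\subsection{Counting solutions}
Let $\Gamma$ be an abelian group and let $\phi_1,\ldots,\phi_k:X\to\Gamma$ be arbitrary maps. For $w\in\Gamma$, let $N_w(S)$ be the number of tuples $(a_1,\ldots,a_k)$ of distinct elements of $S$ with $\phi_1(a_1)+\cdots+\phi_k(a_k)=w$.

\begin{lemma}\label{count}
The matrix $\bigl(\sum_{w\in\Gamma}N_w(S)N_w(T)\bigr)_{S,T}$ is $(7t)^{4k}$-dominated.
\end{lemma}
\begin{proof}
Call the matrix $K$. We may assume that $k\leq t$, since otherwise $K=0$. For a real vector $v$, consider the symmetric $k$-linear form on $\C^X$ given by
\[
D(g_1,\ldots,g_k):=\sum_Sv_S\sum_{\substack{a_1,\ldots,a_k\in S\\ \text{distinct}}}g_1(a_1)\cdots g_k(a_k).
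\]
Let $\chi$ be a Haar random character of the discrete group $\Gamma$, and let $g_j(a):=\chi(\phi_j(a))$. Orthogonality of characters gives
\[
v^\transp Kv=\E\,|D(g_1,\ldots,g_k)|^2.
\]
Write each $g_j$ as a combination of four functions $X\to[0,1]$ with coefficients $\pm1,\pm\sqrt{-1}$. For $h_1,\ldots,h_k:X\to[0,1]$, the polarization identity reads
\[
D(h_1,\ldots,h_k)=\frac{k^k}{k!}\sum_{I\subseteq\{1,\ldots,k\}}(-1)^{k-|I|}D(h_I,\ldots,h_I),\qquad h_I:=\frac1k\sum_{j\in I}h_j.
\]
Hence $|D(g_1,\ldots,g_k)|\leq e^k\sum_h|D(h,\ldots,h)|$, where $h$ runs over a list of $8^k$ functions $X\to[0,1]$ that depends on $\chi$ but not on $v$.

Up to sign, $D(h,\ldots,h)$ is the $k$-th derivative at $s=0$ of the polynomial $s\mapsto P_v(1-sh)$. Take $s_i$ and $\beta_i$ from Lemma \ref{nodes} for this derivative. Choose $h$ uniformly from the list, choose $i$ with probability proportional to $|\beta_i|$, and put $f:=1-s_ih$. Then
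\[
|D(g_1,\ldots,g_k)|\leq(16et^2)^k\,\E\bigl[\,|P_v(f)|\bigm|\chi\,\bigr].
\]
Finally, let $A$ contain each $a\in X$ independently with probability $f(a)$. Then $P_v(f)=\E[P_v(\one_A)\mid f]$. Since $16e<49$, Jensen's inequality gives $v^\transp Kv\leq(7t)^{4k}\,v^\transp M_Av$.
\end{proof}

\subsection{Roth's theorem}
Lemma \ref{count} counts solutions with multiplicity, so we also need a replacement for Lemma \ref{capmask}. It reflects the fact, going back to Stieltjes \cite{Stieltjes}, that the log-normal distribution is not determined by its moments.

\begin{lemma}\label{lognormal}
Let $\kappa>0$, $r\geq1$ and $\varepsilon:=\prod_{j=1}^r(1-e^{-\kappa j})$. There are real vectors $z_0,\ldots,z_r,z_*$ such that, for $0\leq i,j\leq r$,
\[
z_i\cdot z_j=e^{\kappa ij},\qquad z_*\cdot z_j=\varepsilon\,\one[j=0],\qquad z_*\cdot z_*=\varepsilon.
\]
\end{lemma}
\begin{proof}
Let $\theta:=e^\kappa$ and $H:=(\theta^{ij})_{i,j=0}^r$, and let $H'$ be $H$ without row and column $0$. By Schur's theorem $H\psd$. Vandermonde's formula gives
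\[
\det H=\prod_{0\leq i<j\leq r}(\theta^j-\theta^i),\qquad\det H'=\prod_{j=1}^r\theta^j\prod_{1\leq i<j\leq r}(\theta^j-\theta^i).
\]
So the Schur complement of $H'$ in $H$ is $\det H/\det H'=\varepsilon$. After subtracting $\varepsilon$ from its $(0,0)$ entry, $H$ is therefore still the Gram matrix of some vectors $z_j'$. Take $z_j:=(z_j',\sqrt\varepsilon\,\one[j=0])$ and $z_*:=(0,\sqrt\varepsilon)$.
\end{proof}

\begin{theorem}\label{roth}
Let $X$ be a finite subset of an abelian group $\Gamma$ without elements of order two. Forbid the triples of distinct points $a,b,c$ with $a+b=2c$. For every $t$ there is a function $y$, feasible at level $t$, with $y(\{a\})\geq(10t)^{-16t}$ for all $a\in X$.
\end{theorem}
\begin{proof}
Let $N_w(S)$ and $N'_w(S)$ count the ordered pairs of distinct $a,b\in S$ with $a+b=w$ and with $2a-b=w$, respectively. For $c\in X$ put
\[
r_S(c):=\tfrac12N_{2c}(S)+N'_c(S)\in\{0,1,\ldots,2t\}.
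\]
Since $\Gamma$ has no elements of order two, a pair counted here does not contain $c$. So $r_S(c)>0$ exactly when $c$ forms a forbidden triple with two points of $S$. Put
\[
\kappa:=(8t)^{-8},\qquad K(S,T):=\kappa\sum_{c\in X}r_S(c)r_T(c).
\]
The map $c\mapsto 2c$ is injective and $(\frac12x+x')^2\leq\frac12x^2+2x'^2$. By Lemma \ref{count} with $k=2$, the matrix $K/\kappa$ is therefore $\frac52(7t)^8$-dominated. Hence $K$ is $1$-dominated.

Apply Lemma \ref{lognormal} with $r=2t$, and let $m(F):=\varepsilon^{|F|}\one[F\text{ is free}]$. For a free set $S$, let $\xi_S$ be the tensor product over $c\in X$ whose factor at $c$ is $z_*$ if $c\in S$, and $z_{r_S(c)}$ otherwise. Note that $r_S$ vanishes on $S$. The union of two free sets $S,T$ is free if and only if $r_S$ vanishes on $T$ and $r_T$ vanishes on $S$. Comparing the factors at each $c$, we find
\[
\xi_S\cdot\xi_T=m(S\cup T)\,e^{K(S,T)}.
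\]
So $M_t(m)\circ\exp[K]\psd$, and Proposition \ref{compensate} gives a feasible $y$ with
\[
y(\{a\})\geq\varepsilon/e\geq(\kappa/2)^{2t}/e\geq(\kappa/4)^{2t}\geq(10t)^{-16t}.\qedhere
\]
\end{proof}

\section{The general case}
Fix a prime power $q$. A \emph{configuration} is a finite set of vectors over $\F_q$ on which some linear functional is identically $1$. Two configurations are \emph{isomorphic} if a linear isomorphism between their spans maps one onto the other. Isomorphisms between subsets of $X=\F_q^n$ extend to affine automorphisms of $X$. We call a function on subsets of $X$ \emph{invariant} if it depends only on the isomorphism type.

For configurations $F,F'$ in the same affine hyperplane and a subspace $W\subseteq\spn{F}\cap\spn{F'}$, let $F\oplus_WF'$ be the union of the images of $F$ and $F'$ in
\[
(\spn{F}\oplus\spn{F'})/\{(w,-w)\mid w\in W\}.
\]
This is again a configuration. We call $F\oplus_WF$ a \emph{double} of $F$. Let $\D$ be the smallest class of configurations that contains the single point and is closed under isomorphism, subsets and doubles. For example, a double of $\{a\}$ is a pair $\{a,b\}$, and the double of this pair over $\spn{a-b}$ is a parallelogram.

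\begin{lemma}\label{amalgam}
We have $S\cup T\in\D$ if and only if $S\oplus_WT\in\D$ for all subspaces $W\subseteq\spn{S}\cap\spn{T}$.
\end{lemma}
\begin{proof}
Each $S\oplus_WT$ is isomorphic to a subset of $(S\cup T)\oplus_W(S\cup T)$. For $W=\spn{S}\cap\spn{T}$, it is isomorphic to $S\cup T$.
\end{proof}

\subsection{A solution supported on $\D$}
In this subsection, all subsets of $X$ outside $\D$ are forbidden. The rows of a moment matrix indexed by such sets are zero, so we restrict all matrices to $S,T\in\D$.

For a subspace $W$ of $V$, put $I_W(S,T):=1$ if $S$ and $T$ are nonempty, $W\subseteq\spn{S}\cap\spn{T}$, and some isomorphism from $S$ to $T$ fixes $W$ pointwise. Put $I_W(S,T):=0$ otherwise. Then $I_W\psd$. Define
\[
G:=J+\sum_WI_W.
\]

\begin{proposition}\label{interior}
There is a constant $c=c(q,t)>0$ such that for every $n$ there is an invariant function $y$ with $y(\emptyset)=1$, vanishing outside $\D$, and with $M_t(y)\succeq cG$. In particular, $y$ is feasible at level $t$ and $y(\{a\})\geq c$.
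\end{proposition}
\begin{proof}
Let $\mathcal{L}$ be the set of matrices over $\F_q$ with $t$ rows and between $1$ and $t$ columns. For $\Lambda\in\mathcal{L}$ with $k$ columns and $w\in V^t$, let $N_{\Lambda,w}(S)$ be the number of tuples of distinct $a_1,\ldots,a_k\in S$ with $\sum_j\Lambda_{ij}a_j=w_i$ for all $i$. The \emph{state} of $S$ at a subspace $W$ is the integer vector
\[
u_W(S):=\bigl(N_{\Lambda,w}(S)\bigr)_{\Lambda\in\mathcal{L},\ \spn{w_1,\ldots,w_t}=W}.
\]
It has at most $|\mathcal{L}|q^{t^2}$ entries, each at most $t!$. So the number of states at $W$ is at most some $Q=Q(q,t)$. The state is zero if $S=\emptyset$ or $W\not\subseteq\spn{S}$.

Suppose that $S=\{a_1,\ldots,a_k\}$ is nonempty and $W\subseteq\spn{S}$. Choose $\Lambda$ whose rows are a basis of the linear relations among the $a_j$, followed by rows expressing a basis of $W$, followed by zero rows. This shows that $u_W(S)\neq0$. If $u_W(T)=u_W(S)$, the same $\Lambda$ gives a linear map $\spn{S}\to\spn{T}$ that fixes $W$ and maps $S$ injectively into $T$. By symmetry there is such a map in the other direction. Then $|S|=|T|$, both maps are surjective, and so both are isomorphisms. Conversely, an isomorphism fixing $W$ preserves the state. Hence
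\begin{equation}\label{states}
I_W(S,T)=\one[u_W(S)=u_W(T)\neq0].
\end{equation}

Put $b_W(S,T):=0$ if both states at $W$ are nonzero and $S\oplus_WT\notin\D$, and $b_W(S,T):=1$ otherwise. By (\ref{states}), this depends only on the two states. It equals $1$ when they coincide, since $\D$ is closed under doubles. Let $m(F):=\one[F\in\D]$. By Lemma \ref{amalgam}, $m(S\cup T)=\prod_Wb_W(S,T)$. Define $\kappa$ by $e^{\kappa/2}=2Q$, and let
\[
K(S,T):=\kappa\sum_Wu_W(S)\cdot u_W(T)=\kappa\sum_{\Lambda\in\mathcal{L}}\sum_{w\in V^t}N_{\Lambda,w}(S)N_{\Lambda,w}(T).
\]
By Lemma \ref{count} with $\Gamma=V^t$, the matrix $K$ is $\lambda$-dominated for $\lambda:=\kappa|\mathcal{L}|(7t)^{4t}$.

The matrix $M_t(m)\circ\exp[K]$ is the entrywise product of the matrices
\[
B_W(S,T):=b_W(S,T)\,e^{\kappa\,u_W(S)\cdot u_W(T)}.
\]
View $B_W$ as a matrix indexed by the states. In the row and column of the zero state it agrees with $J$. On the nonzero states we use
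\[
e^{\kappa\,u\cdot u'}=e^{\kappa\|u\|^2/2}\,e^{-\kappa\|u-u'\|^2/2}\,e^{\kappa\|u'\|^2/2}.
\]
The matrix $\bigl(b_W(u,u')e^{-\kappa\|u-u'\|^2/2}\bigr)$ has unit diagonal and all other entries in $[0,\frac1{2Q}]$, so it is $\succeq\frac12I$. Hence on the nonzero states $B_W\succeq\frac12e^\kappa I\succeq J+I$. Returning to matrices indexed by sets, this says that $B_W-J\succeq I_W$.

Expanding the entrywise product of the matrices $J+(B_W-J)$ and using Schur's theorem, we obtain $M_t(m)\circ\exp[K]\succeq G$. Proposition \ref{compensate} now gives $y$ with $M_t(y)\succeq e^{-\lambda}G$. Since $G$ is invariant under the affine group, we may average $y$ over this group.
\end{proof}

One may hope to gain strength by using the size of the set as a constraint rather than as the objective. The next proposition shows that this does not help.

\begin{proposition}\label{size}
There is a constant $\delta=\delta(q,t)>0$ such that for all large $n$ there is a function $y$, feasible at level $t+1$ and vanishing outside $\D$, with
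\begin{equation}\label{localizing}
\Bigl(\sum_{a\in X}y(S\cup T\cup\{a\})-\delta q^n\,y(S\cup T)\Bigr)_{|S|,|T|\leq t}\psd.
\end{equation}
\end{proposition}
\begin{proof}
Let $n\geq 2t$. We first show that there is a $C=C(q,t)$ such that $\pm M_t(z)\preceq CG$ for every invariant $z$ with $|z|\leq1$. Let $\mu$ be the M\"obius function of the lattice of subspaces. Then
\[
z(S\cup T)=\sum_{W\subseteq\spn{S}\cap\spn{T}}z_W(S,T),\qquad z_W(S,T):=\sum_{U\subseteq W}\mu(U,W)\,z(S\oplus_UT).
\]
Put $z_W(S,T):=0$ if $W\not\subseteq\spn{S}\cap\spn{T}$. The entries of $z_W$ are bounded in terms of $q$ and $t$, and depend only on the states at $W$. For $W\neq0$ they vanish on the zero state, so $\pm z_W$ is at most a constant times $I_W$. For $W=0$, the matrix $J+I_0$ is positive definite on the at most $Q$ states, so $\pm z_0$ is at most a constant times $J+I_0$. Summing over $W$ gives the claim.

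Embed $X$ as a hyperplane in $X^+:=\F_q^{n+1}$, and fix $p\in X^+\setminus X$. Take $y$ and $c$ from Proposition \ref{interior} for $X^+$ at level $t+1$. Note that $|y|\leq1$, as for every feasible function. For $F\subseteq X$ put $y'(F):=y(F\cup\{p\})$. If $S\subseteq X$ is in $\D$, then so is $S\cup\{p\}$, being a point or a subset of $S\oplus_0S$. For $W\subseteq V$ we have $I_{W+\spn{p}}(S\cup\{p\},T\cup\{p\})=I_W(S,T)$, apart from an extra $1$ at $S=T=\emptyset$ when $W=0$. Hence $M_t(y')\succeq cG$.

For $a\in X\setminus\spn{F}$, the set $F\cup\{a\}$ is isomorphic to $F\cup\{p\}$. So for $|F|\leq2t$ we have $\sum_{a\in X}y(F\cup\{a\})=q^ny'(F)+z(F)$, with $z$ invariant and $|z|\leq2q^{2t}$. The matrix in (\ref{localizing}) is therefore $\succeq(cq^n-2Cq^{2t}-C\delta q^n)G$. Take $\delta:=c/(2C)$ and restrict $y$ to $X$.
\end{proof}

\subsection{The classification}
We can now say exactly when a fixed level succeeds.

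\begin{theorem}\label{dichotomy}
Let $\mathcal{F}$ be a family of nonempty configurations over $\F_q$, and forbid the subsets of $\F_q^n$ that are isomorphic to a member of $\mathcal{F}$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some fixed $t$, we have $\las_t=o(q^n)$ as $n\to\infty$.
\item[(ii)] For some fixed $t$ and $\gamma>0$, we have $\las_t=O(q^{(1-\gamma)n})$.
\item[(iii)] Some member of $\mathcal{F}$ belongs to $\D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). If (iii) fails, then every set in $\D$ is free, and Proposition \ref{interior} gives $\las_t\geq c(q,t)q^n$ for all $t$ and $n$. So (i) implies (iii).

Assume (iii). There is a sequence $F_0,\ldots,F_r$ in which $F_0$ is a point, $F_r\in\mathcal{F}$, and each term is isomorphic to a subset or a double of the previous one. Let $t:=\max_i|F_i|$, let $n$ be large, and let $y$ be optimal at level $t$. By averaging we may assume that $y$ is invariant.

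If $F_{i+1}\subseteq F_i$, then $y(F_{i+1})\geq y(F_i)\geq0$, by the $2\times2$ submatrix of $M_t(y)$ indexed by these two sets. Now let $F_{i+1}=S\oplus_WS$, where $S\subseteq X$ is a copy of $F_i$. Let $S_1,S_2$ be the images of $S$ under two independent uniformly random linear automorphisms of $V$ that preserve $x_0$ and fix $W$ pointwise. Positive semidefiniteness of $M_t(y)$, together with $y(\emptyset)=1$, gives
\[
\E\,y(S_1\cup S_2)\geq y(S)^2.
\]
The image of a vector in $\spn{S}\setminus W$ is uniform on a set of at least $q^n-q^t$ vectors. So $\spn{S_1}\cap\spn{S_2}=W$ except with probability $O(q^{-n})$, and in that case $S_1\cup S_2$ is isomorphic to $F_{i+1}$. Since $|y|\leq1$, we get $y(F_{i+1})\geq y(F_i)^2-O(q^{-n})$.

As $y(F_r)=0$, it follows that $y(F_0)=O(q^{-n/2^r})$. This proves (ii).
\end{proof}

\section{Examples from additive combinatorics}\label{sec:examples}

\subsection*{A single linear equation}
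Let $\gamma_1,\ldots,\gamma_k$, with $k\geq3$, be nonzero elements of $\F_q$ with sum zero. Forbid the sets of $k$ distinct points that satisfy $\gamma_1x_1+\cdots+\gamma_kx_k=0$. Following Ruzsa \cite{Ruzsa}, the \emph{genus} of the equation is the largest number of parts in a partition of its coefficients into parts with sum zero.

\begin{corollary*}
If the genus is one, then $\las_t\geq c(q,t)q^n$ for all $t$ and $n$. If the genus is at least two, then some fixed level gives an exponential saving.
\end{corollary*}
\begin{proof}
We show that no member of $\D$ contains distinct points satisfying an equation of genus one. This property holds for a point and passes to subsets. Suppose that $F\oplus_WF$ contains such points. The linear map $(x,x')\mapsto x+x'$ sends $F\oplus_WF$ onto $F$, and its fibres on this set have at most two elements. Adding the coefficients within each fibre gives a relation between distinct points of $F$. Its coefficients are nonzero, since $k\geq3$ and the genus is one. It involves at least three points, because two distinct points are independent, and it again has genus one. So the property passes to doubles, and the first statement follows from Proposition \ref{interior}.

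For the second statement, call a configuration a \emph{circuit} if up to scaling it has exactly one linear relation, and all coefficients of this relation are nonzero. By Theorem \ref{dichotomy}, it suffices to find a circuit in $\D$ with coefficients $\gamma_1,\ldots,\gamma_k$. Take a partition into the maximum number $g\geq2$ of parts with sum zero, numbered so that $\gamma_1,\ldots,\gamma_g$ lie in different parts. Doubling over the zero subspace shows that $\D$ contains a set of $g$ independent points $a_1,\ldots,a_g$. Its double over $\spn{\gamma_1a_1+\cdots+\gamma_ga_g}$ is a circuit with coefficients $\gamma_1,-\gamma_1,\ldots,\gamma_g,-\gamma_g$.

In a circuit in $\D$ with relation $\sum_a\nu_aa=0$, we can split a coefficient $\nu_p$ into any two nonzero summands $\alpha,\beta$. To do so, divide the other points into nonempty sets $F_1,F_2$, and double over $W:=\spn{\alpha p+\sum_{a\in F_1}\nu_aa}$. Keep $F_1\cup\{p\}$ from the first copy and $F_2\cup\{p\}$ from the second. These two sets are independent, contain no point of $W$, and have spans that meet exactly in $W$. So their union is the required circuit. By repeated splitting we replace each $-\gamma_i$ by the remaining coefficients of its part. The intermediate sums are nonzero because $g$ is maximal.
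\end{proof}

For instance, $x_1+\cdots+x_p=0$ has genus one over $\F_p$ for every odd prime $p$. So no fixed level gives vanishing density for this equation, which underlies the Erd\H{o}s--Ginzburg--Ziv problem.

\subsection*{Longer progressions and combinatorial lines}
For $k\geq3$, every $k$-term progression in $\{1,\ldots,N\}$ contains a three-term progression. So does every combinatorial line in $\{1,\ldots,k\}^n\subseteq\Z^n$. The solution from Theorem \ref{roth} is therefore feasible for both problems, and no fixed level proves Szemer\'edi's theorem or the density Hales--Jewett theorem. For $k=3$, combinatorial lines are lines in $\F_3^n$, so the stronger bound (\ref{introcaps}) holds for them.

\subsection*{Corners}
A \emph{corner} is a set $\{(a,b),(a+d,b),(a,b+d)\}$ with $d\neq0$. On $\{1,\ldots,N\}^2$, the map $\phi(a,b):=a-b$ sends each corner to a three-term progression. If $y$ is feasible for progressions, then $F\mapsto y(\phi(F))$ is feasible for corners, since its moment matrix arises from $M_t(y)$ by repeating rows and columns. Hence $\las_t\geq(10t)^{-16t}N^2$.

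On $\F_2^n\times\F_2^n$ we take $\phi(a,b):=a+\omega b\in\F_4^n$, with $\omega\in\F_4\setminus\F_2$. This sends each corner to three distinct collinear points, and Theorem \ref{caps} gives $\las_t\geq4^n/(11\cdot400^t)$.

\end{document}
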